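# Local Robustness Certificates for Neural Networks Can Be Made Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local verifiers, such as Local-LipSDP and CROWN, recompute their description of the activation functions around every input. A global certificate is a single linear matrix inequality (LMI) that serves all inputs. On a fixed network, the local approach can be better by any factor. We prove that, for Euclidean perturbations, this advantage is at most a factor of $2+\epsilon$ once the network may be replaced by a larger one. There is one globally certified 1-Lipschitz network that has nearly half the locally certified radius at every input that the verifier accepts. Its size is quasi-polynomial when the depth and numerical precision of the verification are polylogarithmic. No assumption on the data is needed. For linear relaxations the new network is an ordinary ReLU network, and for semidefinite relaxations it applies ReLU to eigenvalues. For data that satisfy concentration of measure, we show that Local-LipSDP can be made global at any depth without adding a neuron.

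## 1 Introduction

Hashemi, Ruths and Fazlyab (2021) certify incremental quadratic constraints for a network on a region of interest. They bound the pre-activations on the region, tighten the slope constraints accordingly, and solve an LMI. Their experiments show that the resulting Local-LipSDP certifies larger radii than the global LipSDP of Fazlyab et al. (2019). Most other verifiers also depend on bounds that are recomputed for each input.

Such comparisons hold the network fixed, and then the gap is unbounded: one steep neuron that is inactive near the data ruins every global bound. A designer, however, chooses the network. The question that matters for design is whether *some tasks can be certified locally by a small network, but globally only by a vastly larger one.* This is plausible. A local verifier can use exponentially many different relaxations, while a global certificate must commit to one.

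We show that, at moderate depth, there are no such tasks. Suppose a verifier works with $M$ signals of a network, makes $\ell$ rounds of bound tightening, branches to depth at most $\ell$, and has numerical range $K$. Theorem 7 gives a globally certified 1-Lipschitz network with

$$\exp\big(O(\ell\,\epsilon^{-2}\log^5(MK/\epsilon))\big)$$

neurons that has margin $(1-\epsilon)R/2$ at every input certified at radius $R$. A generic approximation argument gives size exponential in the input dimension.

The difficulty is that a local proof uses the hypothesis $\|x-a\|\le R$ repeatedly, with multipliers that compound from round to round. A global certificate uses $\|x-a\|^2$ once, with coefficient one. We bridge the two by testing the hypothesis with a short random sketch of $x-a$, whose error probability outweighs the compounding. The sketch is chosen so that its correctness is itself a sum of inequalities in few variables. It can therefore be made part of the certificate.

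### 1.1 Related Work

**Local verification.** The model below covers linear relaxations (Wong and Kolter, 2018; Zhang et al., 2018; Salman et al., 2019), their branching versions (Wang et al., 2021), and semidefinite relaxations (Raghunathan et al., 2018; Hashemi et al., 2021). Baader et al. (2024) study which functions have networks that a given linear relaxation analyzes exactly.

**Globally Lipschitz networks.** Leino et al. (2021) observed that a robust classifier can be represented by a function whose global Lipschitz constant certifies it. Certified architectures approximate all 1-Lipschitz functions (Anil et al., 2019; Goujon, 2026; Murari et al., 2025, 2026). These are the closest earlier results. They do not bound the size of the new network in terms of a locally certified one.

**Tools.** Cone factorizations originate with Yannakakis (1991) and Gouveia et al. (2013). Hertrich and Loho (2024) relate extended formulations to network size. Pelleriti and Pokutta (2026) show that shifted distance matrices of well-separated sets can require exponentially large factorizations, so the factorization built here cannot follow from separation alone. Sketches that reduce dimension in independent stages appear in Kane et al. (2011) and Ahle et al. (2020), and the reduction of their randomness follows Newman (1991). Lemma 6 combines the lurking isometry argument (Agler and McCarthy, 2002) with the reuse of a catalyst by Belovs and Yolcu (2023).

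**Notation.** Vectors carry the Euclidean norm and symmetric matrices carry the trace inner product. We write $t_+=\max(t,0)$. Constants in $O(\cdot)$ are absolute.

## 2 Problem Statement

Consider a binary classifier given by the sign of a feed-forward network

$$x_0=x,\qquad x_{k+1}=\phi_k(W_kx_k+b_k)\quad(0\le k<m),\qquad f(x)=W_mx_m+b_m, \tag{1}$$

on a bounded set $X\subset\mathbb R^n$. Its number of neurons is the total dimension of its hidden layers.

Fix an integer $K\ge2$ and *signals* $s_1,\dots,s_M:X\to[-K,K]$ that include the input coordinates and $f$. Typically the other signals are the pre- and post-activations. Fix also integers $d\ge2$, $\ell\ge1$ and a radius $R\in[1/K,K]$.

### 2.1 Local Certificates

**Definition 1 (Local certificate).** A local certificate at $a\in X$ is a decision tree of depth at most $\ell$ with a derivation at each leaf. Each node tests whether $s_j\ge\theta$, for some $j$ and some $\theta\in K^{-1}\mathbb Z\cap[-K,K]$. A derivation has at most $\ell$ rounds. Each round states at most one bound $\pm s_j<\theta$ for each signal and sign, with $\theta\in\mathbb R$, and supports it by an identity

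$$\theta-\frac1K\mp s_j(x)=\tau\big(R^2-\|x-a\|^2\big)+\sigma(x)+\sum_Tq_T(x)\qquad\forall x\in X. \tag{2}$$

The terms satisfy the following conditions.

1. $0\le\tau\le K$.
2. $\sigma$ is a sum of squares of affine functions of the signals.
3. $T$ ranges over $d$-tuples of signals, and $q_T$ is a polynomial of degree at most two in these signals, with coefficients in $[-K,K]$. It is nonnegative at every $x\in X$ at which the signals in $T$ agree with the tests leading to the leaf and obey the bounds of earlier rounds.

The certificate is *positive* if every leaf derives $f>0$, and *negative* if every leaf derives $f<0$. It is *sparse* if every $\sigma$ is zero.

The whole certificate may depend on $a$ in any way. Induction on the rounds shows that it determines the sign of $f$ on the points of $X$ within distance $R$ of $a$.

Standard verifiers produce such certificates when they pad their bounds by a numerical tolerance. They use about one round per layer. Single-neuron constraints have $d=2$, and $K$ is polynomial in the reciprocal tolerance, in $R^{\pm1}$, and in the magnitudes of the signals and dual coefficients.

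**Linear relaxations.** A dual solution writes the slack of a bound as a nonnegative combination of relaxation inequalities, plus a term $R\|c\|-c^\top(x-a)$. For $c\neq 0$ and $\tau=\|c\|/(2R)$, this term equals

$$\tau\big(R^2-\|x-a\|^2\big)+\tau\sum_i\big(x_i-a_i-Rc_i/\|c\|\big)^2 .$$

Each square involves one signal, so the certificate is sparse.

**Local-LipSDP.** Let $\Delta=s_j(x)-s_j(a)$. The local LMI with Lipschitz bound $L$ gives

$$L^2\|x-a\|^2-\Delta^2=\sigma+\sum_iq_i,$$

where $q_i$ is the weighted incremental constraint of neuron $i$ between $x$ and $a$. For any positive $c\ge LR$,

$$2c\,(c\mp\Delta)=L^2\big(R^2-\|x-a\|^2\big)+(c\mp\Delta)^2+(c^2-L^2R^2)+\sigma+\sum_iq_i .$$

Division by $2c$ gives (2).

### 2.2 Global Certificates

A *ReLU layer of order $r$* reads its argument as a list of symmetric matrices of order at most $r$ and applies $t\mapsto t_+$ to their eigenvalues. Order one is the ordinary ReLU. Such a layer is a projection onto a convex cone, so it satisfies the usual incremental constraint

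$$\big\langle\phi(z)-\phi(z'),\ z-z'-\phi(z)+\phi(z')\big\rangle\ge0\qquad\forall z,z'. \tag{3}$$

**Definition 2 (Global certificate).** A network of the form (1) with such layers is *globally certified* if

$$\sum_{k=0}^{m-1}2\langle\xi_{k+1},\,W_k\xi_k-\xi_{k+1}\rangle\le\|\xi_0\|^2-(W_m\xi_m)^2\qquad\forall\,\xi_0,\dots,\xi_m. \tag{4}$$

This is the LMI of Hashemi et al. (2021) with slopes in $[0,1]$, unit multipliers and $Q_f=\mathrm{blkdiag}(I,-1)$. Together with (3), it shows that the network is 1-Lipschitz on $\mathbb R^n$. The absolute value of its output is therefore a certified radius.

Let $A_+$ and $A_-$ be sets of inputs that have positive and negative local certificates, respectively. Set $r=1$ if all these certificates are sparse, and $r=M+1$ otherwise. The goal is one small globally certified network of order $r$ that separates $A_+$ from $A_-$ with margin comparable to $R$.

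## 3 Representation of Certificates by Kernels

Fix $\epsilon\in(0,1/8]$ and put

$$\Lambda=\log(MK/\epsilon),\qquad E=\exp\big(d^2\ell\,\epsilon^{-2}\Lambda^5\big),\qquad Z=\{x\in X: f(x)\le0\}.$$

A *kernel* is a real function of $(x,a)\in Z\times A_+$.

**Definition 3 (Factorization).** A factorization of a kernel $k$ is an identity

$$k(x,a)=\sum_i\langle\Psi_i(x),P_i(a)\rangle$$

with positive semidefinite matrices of order at most $r$. We write $k\succcurlyeq k'$ if $k-k'$ has a factorization with $E^{O(1)}$ terms. A kernel is *simple* if it is nonnegative and depends on $x$ only through a map that is independent of $a$ and takes $E^{O(1)}$ values.

A simple kernel has a factorization of order one, with one term for each value of the map. We may take nonnegative combinations of $E^{O(1)}$ relations $\succcurlyeq$. We may also multiply a relation by a kernel that has an order-one factorization with $E^{O(1)}$ terms. The proofs nest these operations a bounded number of times, so all exponents remain absolute.

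### 3.1 Propagation of Errors

The first lemma runs all the local certificates at once. It shows that if an event $\chi$ implies the ball constraint up to an error $e$, then $\chi$ is at most a fixed multiple of that error.

**Lemma 4.** There is a number $\Gamma=(MK)^{O(d\ell)}$ with the following property. If $\chi$ is a simple kernel with values in $\{0,1\}$, and

$$e\succcurlyeq0,\qquad \chi\cdot\big(R^2-\|x-a\|^2\big)+e\succcurlyeq0,$$

then $\Gamma e\succcurlyeq\chi$.

### 3.2 A Sketch with a Certificate

Let $\bar x$ be a nearest point to $x$ in the grid $h\mathbb Z^n$, where $h=\epsilon R^2/(6nK)$. Write $u=\bar x-\bar a$ and $\delta=\epsilon/(2\Gamma K^2)$. The next result is a Johnson–Lindenstrauss lemma in which every inequality has a small factorization.

**Lemma 5.** There are $E^{O(1)}$ linear maps $\Pi_\omega$ and kernels $e_\omega\succcurlyeq0$ such that, for uniformly random $\omega$:

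- (a) every nonnegative function of $\Pi_\omega u$ is a simple kernel;
- (b) $\|\Pi_\omega u\|^2+e_\omega\succcurlyeq(1-\epsilon)\|u\|^2$ for each $\omega$;
- (c) $(1+\epsilon)\|u\|^2\succcurlyeq\mathbb E\|\Pi_\omega u\|^2$ and $\delta\|u\|^2\succcurlyeq\mathbb E\,e_\omega$.

### 3.3 From Factorizations to Networks

**Lemma 6.** Let $Y\subset\mathbb R^n$ be finite and let $F:Y\to\mathbb R$. Let $\mathcal H$ be a finite product of spaces of symmetric matrices of order at most $r$. Suppose that $p,q:Y\to\mathcal H$ have positive semidefinite blocks and satisfy

$$\|y-y'\|^2-\big(F(y)-F(y')\big)^2=\langle p(y),q(y')\rangle+\langle p(y'),q(y)\rangle\qquad\forall y,y'\in Y. \tag{5}$$

Then, for every $m\ge1$, there is a globally certified network $g$ of order $r$ with $O(m^2n+m\dim\mathcal H)$ neurons such that

$$|g(y)-F(y)|\le\frac{\|p(y)+q(y)\|}{2\sqrt m}\qquad\forall y\in Y.$$

## 4 Compiling Local Certificates into One LMI

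**Theorem 7.** For every $\epsilon\in(0,1)$ there are globally certified networks $g_+$, $g_-$ and $g$ of order $r$, each with

$$\exp\big(O(d^2\ell\,\epsilon^{-2}\log^5(MK/\epsilon))\big)$$

neurons, such that:

1. $g_\pm\ge(1-\epsilon)R$ on $A_\pm$, and $g_\pm\le\epsilon R$ on $\{x\in X:\pm f(x)\le0\}$;
2. $g\ge(1-\epsilon)R/2$ on $A_+$, and $g\le-(1-\epsilon)R/2$ on $A_-$.

If the local certificates are sparse, these are ordinary ReLU networks.

Part 1 replaces the verifier for the original classifier. Since $g_+$ is 1-Lipschitz, $g_+(a)-\epsilon R$ is a lower bound on the distance from $a$ to $Z$. One forward pass therefore certifies radius $(1-2\epsilon)R$ at every point of $A_+$.

Part 2 replaces the classifier as well. For every data distribution on $X$, the globally certified accuracy of $g$ at any radius below $(1-\epsilon)R/2$ is at least the locally certified accuracy of $f$ at radius $R$.

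For fixed $\epsilon$, the size is quasi-polynomial in $M$ whenever $d$, $\ell$ and $\log K$ are polylogarithmic in $M$.

## 5 Local vs. Global Lipschitz Bounds under Concentration

For concentrated data, Local-LipSDP can be made global with no dependence on depth or precision, and with ordinary ReLUs.

Call a distribution $\mu$ *$(\nu,p)$-concentrated* if every 1-Lipschitz function lies within $\nu$ of some constant with probability at least $1-p$. The image of a standard Gaussian under a 1-Lipschitz map has this property with $\nu=\sqrt{2\log(2/p)}$, in any dimension. Bubeck and Sellke (2021) use the same kind of assumption.

Let $f$ be a ReLU network with $N$ neurons. List its inputs, its pre-activations in layer order, and its output as $z_1,\dots,z_{N'}$, where $N'=n+N+1$.

A *pattern* $\pi$ freezes some of the ReLUs, replacing each by the identity or by zero. Let $z_j^\pi$ be the resulting signals. Let $L_j(\pi)$ be the infimum of the Lipschitz bounds that global LipSDP certifies for $z_j^\pi$, with the frozen neurons treated as linear maps. For inputs, $L_j(\pi)=1$.

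At a center $a$, the local method builds intervals $I_j(a)$ and a pattern $\pi_a$ in the order of the list. The interval $I_j(a)$ may be any interval containing

$$\big[z_j(a)-L_j(\pi_a)R,\ z_j(a)+L_j(\pi_a)R\big]\cap J_j(a). \tag{6}$$

Here $J_j(a)$ is any interval that contains $z_j(x)$ whenever $z_i(x)\in I_i(a)$ for all $i<j$. Algorithm 1 of Hashemi et al. (2021) is one choice. A neuron is frozen to the identity if $I_j(a)\subset[0,\infty)$, and to zero if $I_j(a)\subset(-\infty,0)$. The center is certified positive if $I_{N'}(a)\subset(0,\infty)$.

**Theorem 8.** Let $\mu_+$ and $\mu_-$ be $(\nu,p)$-concentrated, and let $R>4\nu$. Suppose that the centers certified positive have $\mu_+$-measure greater than $N'p$, and that $\mu_-(f\le0)>N'p$. Then there are a pattern $\pi$, an index $j$, and an affine function $g$ of $z_j^\pi$ such that global LipSDP certifies that $g$ is 1-Lipschitz, and

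$$\mu_\pm\big(\pm g\ge R/2-2\nu\big)\ge1-p .$$

Thus a frozen subnetwork of $f$ already has a global certificate for almost all of the data, even if the local method succeeded on only a small part of it.

## 6 Conclusion

For Euclidean robustness at polylogarithmic depth and precision, input-dependent relaxations can be replaced by one LMI. The cost is a factor $2+\epsilon$ in radius and a quasi-polynomial increase in size.

Theorem 7 is an asymptotic existence result, and its proof does not give an efficient compiler. It does not address $\ell_\infty$ perturbations or certificates that bound the Jacobian pointwise. Three questions remain open: whether the exponential dependence on depth is necessary for arbitrary data, whether the factor two is necessary, and whether ordinary ReLUs suffice for Local-LipSDP without concentration.

## Appendix A. Proofs

Rounding errors are absorbed by one observation. If $|\alpha(x)|\le\alpha_0$ and $|\psi(a)|\le\psi_0$, then

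$$\alpha_0\psi_0+\alpha\psi=\tfrac12(\alpha_0+\alpha)(\psi_0+\psi)+\tfrac12(\alpha_0-\alpha)(\psi_0-\psi)\succcurlyeq0. \tag{7}$$

### A.1 Proof of Lemma 4

Set

$$K_1=(d+1)^2K^3M^d,\qquad\eta=\frac1{8K_1},\qquad\Gamma=(10MKK_1)^\ell .$$

Divide the real line into cells $[c,c+\eta)$ with $c\in\eta\mathbb Z$. Since $1/K$ is a multiple of $\eta$, each test in a tree is constant on the cells of its signal.

**Leaves.** Number the leaves of each tree. For $i\le2^\ell$, let $\beta_i(x,a)$ indicate that $x$ reaches leaf $i$ of the tree at $a$. Then $\sum_i\beta_i=1$. There are at most $(7MK^2)^\ell$ possible sequences of tests and outcomes. Summing over these sequences gives an order-one factorization of $\beta_i$.

Fix $i$ and write $\beta=\beta_i$. The data $\theta,\tau,\sigma,q_T$ below belong to this leaf and are functions of $a$. They are taken to be zero where the leaf or the bound does not exist.

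For each round, signal $s_j$ and sign, define a *flag* $v(x,a)\in\{0,1\}$. It equals one if the corresponding bound is stated and some point in the cell of $s_j(x)$ violates it. Flags are simple. Let $V_k$ be the sum of the flags of rounds $1,\dots,k$, with $V_0=0$.

Fix a flag $v$ of round $k$ and its identity (2).

**The terms $q_T$.** For each $T$, choose a representative in $X$ for each occupied product of cells of the signals in $T$. Let $x^T$ be the representative of $x$. Consider

$$q_T(x^T)+(d+1)^2K^3\cdot\big(\text{sum of the flags of earlier rounds on signals in }T\big).$$

This kernel depends on $x$ only through $d$ cells. It is nonnegative wherever $\beta=1$. Indeed, if one of the flags equals one, this follows from $|q_T|\le(d+1)^2K^3$. If none does, condition 3 of Definition 1 applies at $x^T$. Its product with $\beta$ therefore equals $\beta$ times its positive part, and that positive part is simple.

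The difference $q_T(x)-q_T(x^T)$ is a sum of at most $(d+1)^2$ products. Each is a coefficient bounded by $K$ times a function of $x$ bounded by $2K\eta$. Apply (7) and sum over the $M^d$ tuples. Since $2(d+1)^2M^dK^2\eta=1/(4K)$, we obtain

$$\beta\Big(\sum_Tq_T+K_1V_{k-1}+\frac1{4K}\Big)\succcurlyeq0. \tag{8}$$

**The violated bound.** Let $[c,c+\eta)$ be the cell of $s_j(x)$. For the two signs,

$$s_j-\theta+\eta=(s_j-c)+(c+\eta-\theta),\qquad -s_j-\theta+\eta=(c+\eta-s_j)+(-c-\theta).$$

In each case the first summand is a nonnegative function of $x$ alone. The second depends on $x$ only through $c$, and is nonnegative when $v=1$. Hence

$$v\,(\pm s_j-\theta+\eta)\succcurlyeq0. \tag{9}$$

**One round.** Rewrite (2) as

$$\eta-\frac1K=\tau\big(R^2-\|x-a\|^2\big)+\sigma+\sum_Tq_T+(\pm s_j-\theta+\eta).$$

Here $\sigma$ is either zero or has the one-term factorization $\langle\zeta(x)\zeta(x)^\top,P(a)\rangle$, where $\zeta=(1,s_1,\dots,s_M)^\top$. Multiply the identity by $\beta\chi v$, and use the hypothesis of the lemma together with (8) and (9). This gives

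$$\beta v\big(\tau e+K_1\chi V_{k-1}\big)\succcurlyeq\beta\chi v\Big(\frac1K-\eta-\frac1{4K}\Big)\succcurlyeq\frac{\beta\chi v}{2K}.$$

The kernels $K-\tau v$ and $1-v$ are simple, so

$$2K\beta\big(Ke+K_1\chi V_{k-1}\big)\succcurlyeq\beta\chi v .$$

Sum over the $2M$ flags of round $k$ and add $\beta\chi V_{k-1}$ to both sides:

$$5MKK_1\,\beta\,(e+\chi V_{k-1})\succcurlyeq\beta\chi V_k .$$

**All rounds.** A nonnegative combination of these $\ell$ relations gives $\Gamma\beta e\succcurlyeq\beta\chi V_\ell$.

Every $x\in Z$ violates the bound $f>0$. The flags on $f$, which depend on a single cell, therefore sum to at least one wherever $\beta=1$. It follows that $\beta\chi V_\ell\succcurlyeq\beta\chi$. Summing over the leaves proves $\Gamma e\succcurlyeq\chi$. ∎

### A.2 Proof of Lemma 5

Set

$$\gamma=\frac{\epsilon}{4\log_2(2n)},\qquad\delta_0=\frac{\delta\gamma^6}{2000},\qquad b=\big\lceil8\gamma^{-2}\log(4/\delta_0)\big\rceil .$$

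Then $b=O(d\ell\epsilon^{-2}\Lambda^3)$. Using $\log t\le\sqrt t$, we also have $2b\delta_0\le36\gamma^{-2}\delta_0^{1/2}\le\gamma$.

Let $J\ge0$ be the least integer with $2^Jb\ge n$, and pad all inputs with zeros to dimension $2^Jb$. Then $J\le\log_2(2n)$, and $b<n$ if $J\ge1$. Put

$$H=(14nK^4/\epsilon)(2b)^J,\qquad\mathcal V=\mathbb Z^{2b}\cap[-H,H]^{2b}.$$

Thus $\log H=O(\Lambda^2)$ and $|\mathcal V|=E^{O(1)}$.

**A short list of matrices.** Call $G\in\{\pm b^{-1/2}\}^{b\times2b}$ *bad for* $v$ if $\big|\|Gv\|^2-\|v\|^2\big|>\gamma\|v\|^2$. By Achlioptas (2003), a uniformly random $G$ is bad for a fixed $v$ with probability at most

$$2\exp\big(-b(\gamma^2/4-\gamma^3/6)\big)\le2e^{-b\gamma^2/8}\le\delta_0/2 .$$

Draw a list $\mathcal G$ of $\lceil6\delta_0^{-1}\log|\mathcal V|\rceil+1$ independent matrices. By the Chernoff bound, the fraction that is bad for $v$ exceeds $\delta_0$ with probability at most $e^{-\delta_0|\mathcal G|/6}<1/|\mathcal V|$. We can therefore fix a list for which this fraction is at most $\delta_0$ for every $v\in\mathcal V$.

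Define $e(v,G)=\big((1-\gamma)\|v\|^2-\|Gv\|^2\big)_+$. Let $v$ be a scalar multiple of a member of $\mathcal V$. With $G$ uniform in $\mathcal G$, the following quantities are nonnegative:

$$\|Gv\|^2+e(v,G)-(1-\gamma)\|v\|^2,\qquad(1+2\gamma)\|v\|^2-\mathbb E\|Gv\|^2,\qquad\delta_0\|v\|^2-\mathbb E\,e(v,G). \tag{10}$$

The second uses $\|G\|^2\le2b$ and $2b\delta_0\le\gamma$. The third uses that $e(v,G)\le\|v\|^2$, and that $e(v,G)=0$ unless $G$ is bad for $v$.

**The sketch.** Let $\omega=(G_1,\dots,G_J)\in\mathcal G^J$. There are $E^{O(1)}$ choices. Start with $u_0=u$. To form $u_t$, divide $u_{t-1}$ into blocks of length $2b$ and apply $G_t$ to every block. Let $e_t$ be the sum of $e(v,G_t)$ over these blocks. Define

$$\Pi_\omega u=u_J\in\mathbb R^b,\qquad e_\omega=\sum_{t=1}^Je_t .$$

By linearity, a block of $u_t$ is the difference of the corresponding blocks computed from $\bar x$ and from $\bar a$. Each of these three blocks is $hb^{-t/2}$ times an integer vector with entries in $[-H,H]$. Thus, for fixed $G_1,\dots,G_t$, every nonnegative function of one block of $u_t$ is simple. This proves (a), and it shows that $e_t\succcurlyeq0$ and $\|u_t\|^2\succcurlyeq0$.

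It also shows that the quantities in (10), evaluated at a block of $u_{t-1}$, are simple kernels. Sum them over the blocks, and average the last two over $G_1,\dots,G_{t-1}$:

$$\|u_t\|^2+e_t\succcurlyeq(1-\gamma)\|u_{t-1}\|^2,$$

$$(1+2\gamma)\,\mathbb E\|u_{t-1}\|^2\succcurlyeq\mathbb E\|u_t\|^2,\qquad\delta_0\,\mathbb E\|u_{t-1}\|^2\succcurlyeq\mathbb E\,e_t .$$

Nonnegative combinations of these relations give (b) and (c), because

$$(1-\gamma)^J\ge1-\epsilon,\qquad(1+2\gamma)^J\le1+\epsilon,\qquad J(1+\epsilon)\delta_0\le\delta.\qquad∎$$

### A.3 Proof of Lemma 6

Taking $y=y'$ in (5) gives $\langle p(y),q(y)\rangle=0$, so corresponding blocks have product zero. Let $w=(p-q)/2$. Its blockwise matrix absolute value is then $|w|=(p+q)/2$.

Write $\Delta$ for the difference between the values at $y$ and $y'$. The right side of (5) equals $-\langle\Delta p,\Delta q\rangle=\|\Delta w\|^2-\|\Delta|w|\|^2$. Therefore

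$$\|\Delta y\|^2+\|\Delta|w|\|^2=(\Delta F)^2+\|\Delta w\|^2 .$$

The map $(y,|w(y)|)\mapsto(F(y),w(y))$ preserves distances, so it extends to an affine isometry on the affine hull of its domain. Composing with the projection onto that hull gives a nonexpansive affine map $U:\mathbb R^n\times\mathcal H\to\mathbb R\times\mathcal H$. Put $U_m(\xi)=U(\sqrt m\,\xi)/\sqrt m$.

**The network.** On input $x$, create $m$ registers holding $x/\sqrt m$ and a workspace holding $0\in\mathcal H$. For $t=1,\dots,m$, apply $U_m$ to register $t$ and the workspace, and then replace the workspace by its absolute value. Output the sum of the registers, which are now scalars, divided by $\sqrt m$. Every affine map in this procedure is nonexpansive.

Implement the absolute value as $\phi(z)+\phi(-z)$. Carry each register coordinate through a layer as $(z+c)_+-c$. Choose $c$ large enough that this acts as the identity in all the computations considered below.

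**The LMI.** For arbitrary vectors $z,\xi,\xi'$,

$$\|z\|^2-\|\xi\|^2=2\langle\xi,z-\xi\rangle+\|z-\xi\|^2,$$

$$\|z\|^2-\|\xi+\xi'\|^2=2\langle\xi,z-\xi\rangle+2\langle\xi',-z-\xi'\rangle+\|z-\xi+\xi'\|^2 .$$

Apply the first identity to the increments of the registers and the second to the increment of the workspace. Across each activation layer, the squared norm of the state increment drops by at least that layer's term in (4). The affine maps do not increase it. Telescoping proves (4). By (3), the same identities show that every stage is nonexpansive.

**The error.** Let $y\in Y$. If the workspace initially held $|w(y)|/\sqrt m$, each step would restore this value and leave $F(y)/\sqrt m$ in its register. The output would be exactly $F(y)$. The actual initial state differs from this one by $\|p(y)+q(y)\|/(2\sqrt m)$, and no stage increases the difference. ∎

### A.4 Proof of Theorem 7

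We work with $\epsilon\le1/8$ and rescale it at the end. If $Z$ or $A_+$ is empty, a constant serves as $g_+$. Assume that both are nonempty.

**Step 1: a global factorization.** We have

$$\|u\|^2-\|x-a\|^2=\sum_{i=1}^n\big[(\bar x_i-x_i)-(\bar a_i-a_i)\big]\big[(\bar x_i+x_i)-(\bar a_i+a_i)\big].$$

This expands into $4n$ terms, and (7) applies to each with $\alpha_0\psi_0=3Kh/2$. Since $6nKh=\epsilon R^2$,

$$\|u\|^2-\|x-a\|^2+\epsilon R^2\succcurlyeq0. \tag{11}$$

Let $\rho_0=(1-\epsilon)R$, and let $\chi_\omega$ be the indicator of $\|\Pi_\omega u\|\le\rho_0$. It is simple by Lemma 5(a). Consider the identity

$$\begin{aligned}(1-\epsilon)\big(R^2-\|x-a\|^2\big)+e_\omega={}&\big[\rho_0^2-\|\Pi_\omega u\|^2\big]+\big[\|\Pi_\omega u\|^2+e_\omega-(1-\epsilon)\|u\|^2\big]\\&+(1-\epsilon)\big[\|u\|^2-\|x-a\|^2+\epsilon R^2\big].\end{aligned}$$

After multiplication by $\chi_\omega$, the three brackets are $\succcurlyeq0$ by Lemma 5(a), Lemma 5(b) and (11), respectively. Divide by $1-\epsilon$ and add $\big(2-\chi_\omega/(1-\epsilon)\big)e_\omega\succcurlyeq0$. The result is

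$$\chi_\omega\big(R^2-\|x-a\|^2\big)+2e_\omega\succcurlyeq0 .$$

Lemma 4 now gives $2\Gamma e_\omega\succcurlyeq\chi_\omega$. The kernel $\|\Pi_\omega u\|^2+\rho_0^2\chi_\omega-\rho_0^2$ is simple, so

$$\|\Pi_\omega u\|^2+2\Gamma\rho_0^2\,e_\omega\succcurlyeq\rho_0^2 .$$

Average over $\omega$ and apply Lemma 5(c). Since $2\Gamma\rho_0^2\delta\le\epsilon$, we get $(1+2\epsilon)\|u\|^2\succcurlyeq\rho_0^2$. Put $\rho=(1-2\epsilon)R$. Then $\rho^2\le\rho_0^2/(1+2\epsilon)$, and hence

$$\|\bar x-\bar a\|^2-\rho^2=\sum_i\langle\Psi_i(x),P_i(a)\rangle\qquad\text{on }Z\times A_+, \tag{12}$$

with $E^{O(1)}$ terms of order at most $r$.

**Step 2: bounded factors.** Let $\bar Z$ and $\bar A$ be the finite sets obtained by rounding $Z$ and $A_+$. They are disjoint by (12). Choose one preimage of each of their points, and regard (12) as an identity on $\bar Z\times\bar A$. Each term lies in $[0,9nK^2]$.

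We use the following rescaling theorem (Briët et al., 2015; Fawzi et al., 2015, Corollary 6.8). If a finite matrix with entries in $[0,\kappa]$ has a positive semidefinite factorization of order $r$, then it has one of that order in which every factor has operator norm at most $\sqrt{r\kappa}$. Apply this to each term of (12) separately.

**Step 3: the network $g_+$.** Let $Y=\bar Z\cup\bar A$ and $F=\rho\,\mathbf 1_{\bar A}$. Form $p$ and $q$ from two kinds of blocks.

- For each term of (12), take the block of $p$ to be $\Psi_i$ on $\bar Z$ and zero on $\bar A$. Take the block of $q$ to be $P_i$ on $\bar A$ and zero on $\bar Z$.
- For each $S\in\{\bar Z,\bar A\}$, each coordinate $j$ and each $t\in h\mathbb Z\cap[-2K,2K]$, take the scalar blocks $\mathbf 1_S(y)\mathbf 1[y_j=t]$ in $p$ and $\frac12\mathbf 1_S(y)(y_j-t)^2$ in $q$.

If $y$ and $y'$ lie in different sets, only the first kind contributes to the right side of (5), and the total is $\|y-y'\|^2-\rho^2$. If they lie in the same set, only the second kind contributes, and the total is $\|y-y'\|^2$. Thus (5) holds.

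Both $\dim\mathcal H$ and $\max\|p+q\|$ are $E^{O(1)}$. Lemma 6, with a suitable $m=E^{O(1)}$, gives a globally certified $g_+$ with $E^{O(1)}$ neurons and error at most $\epsilon R$ on $Y$. Since $\|x-\bar x\|\le h\sqrt n/2\le\epsilon R$ and $g_+$ is 1-Lipschitz,

$$g_+\le2\epsilon R\ \text{ on }Z,\qquad g_+\ge(1-4\epsilon)R\ \text{ on }A_+ .$$

**Step 4: the classifier.** The same argument, applied to the negative certificates and the set $\{f\ge0\}$, gives $g_-$. Put $g=(g_+-g_-)/2$.

To compute $g$, map $x$ to $(x,x)/\sqrt2$ and run the networks $y\mapsto g_\pm(\sqrt2y)/\sqrt2$ in parallel. These differ from $g_\pm$ only in their biases, and we may take them to have equal depth. Output the difference of their values divided by $\sqrt2$. The first and last linear maps have norm one, so (4) holds for $g$. On $A_\pm$ we have $\pm g\ge(1-6\epsilon)R/2$.

Replacing $\epsilon$ by $\epsilon/8$ proves both parts. ∎

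### A.5 Proof of Theorem 8

Freezing more neurons cannot increase $L_j$. To see this, restrict the quadratic form of the LMI to the subspace on which the output increment of a newly frozen neuron equals its input increment, or equals zero. The term of that neuron vanishes on this subspace, and what remains is the LMI of the frozen network.

We construct a pattern $\pi$ and sets $\mathbb R^n=S_0\supset S_1\supset\cdots$, starting from the empty pattern. The invariant is that $z_j^\pi=z_j$ on $S_{j-1}$.

At step $j$, let $L=L_j(\pi)$. Choose $c_\pm$ such that $|z_j^\pi-c_\pm|\le\nu L$ with $\mu_\pm$-probability at least $1-p$. If $L=0$, take both to be the constant value of $z_j^\pi$.

**If $|c_+-c_-|>L(R-2\nu)$, stop.** Choose a certified bound $L'>L$ for which the inequality still holds, and put

$$g=\operatorname{sign}(c_+-c_-)\,\frac{z_j^\pi-(c_++c_-)/2}{L'} .$$

With $\mu_\pm$-probability at least $1-p$, we have $\pm g\ge(R-2\nu)/2-\nu$. This is the conclusion of the theorem.

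**Otherwise, continue.** Let $S_j$ consist of the points of $S_{j-1}$ at which $z_j^\pi$ is within $\nu L$ of $c_+$ or of $c_-$. Then $\mu_\pm(S_j)\ge1-jp$, and $z_j$ varies by at most $LR$ on $S_j$. If $j$ is a neuron, freeze it to the identity when $z_j\ge0$ throughout $S_j$, and to zero when $z_j<0$ throughout $S_j$. This preserves the invariant.

Suppose that the construction never stops. By the hypotheses, $S_{N'}$ contains a center $a$ that is certified positive and a point $x$ with $f(x)\le0$. We show by induction that $z_j(S_j)\subset I_j(a)$ for every $j$.

Assume this for all $i<j$. Then each earlier neuron frozen by $\pi_a$ is frozen in the same way by $\pi$, so $L_j(\pi_a)\ge L_j(\pi)$. Since $a\in S_j$, the first interval in (6) contains $z_j(S_j)$. The second interval contains it too, because $S_j\subset S_i$ for all $i<j$. This completes the induction.

At the output we obtain $f(x)\in I_{N'}(a)\subset(0,\infty)$, which contradicts $f(x)\le0$. The construction must therefore stop. ∎
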